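# GapFuse: An ℓ¹ Law for the Optimal Fusion of Multiple Signal-Plus-Noise Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A unit vector $u$ is observed through $q$ symmetric $N\times N$ matrices $X_i+\theta_iuu^T$. The noise matrices have Haar distributed eigenvectors and independently drawn eigenvalues. Optimal linear fusion estimates $u$ with squared error of order $\min(1,\|\theta\|_2^{-2})$. We prove that the smallest error of any estimator is of order $\min(1,\|\theta\|_1^{-2})$, with constants independent of $N$, $q$ and $\theta$. For matrices of equal strength, the error therefore decays like $1/q^2$ rather than $1/q$, and the SNR needed per matrix is of order $1/q$ rather than $1/\sqrt q$. The optimal rate is attained by an algorithm (GapFuse) that uses at most $2q$ eigendecompositions. It reads the signal from the eigenvectors of nearly coincident eigenvalues inside the noise spectrum.**

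## I. Introduction

When several sensors observe the same object, the basic question is how their strengths add. For matrix data, a standard formulation is

$$\widetilde X_i=X_i+\theta_iuu^T,\qquad i=1,\dots,q,\tag{1}$$

where $u$ is an unknown unit vector, the $\theta_i$ are SNRs of either sign, and the $X_i$ are independent noise matrices. Nayar and Nadakuditi [1] asked for the best estimate of $u$ when the noise has Haar eigenvectors and eigenvalues drawn from a compactly supported law. Their algorithm, OptFuse, uses the outlier formulas of [2] to select a linear combination of the samples. For Wigner noise they show that the best combination has strength $\|\theta\|_2$.

Later work has refined this picture in two directions. For several matrices, there are exact limits and optimal spectral methods under Gaussian noise [3], [4], [5], optimal stacking weights [6], and minimax rates for a common subspace [7]. For one matrix with rotationally invariant noise, message passing improves if a function is first applied to the eigenvalues [8], [9], [10]. The formulas in this second group, like those of [1], depend on the noise only through its limiting spectrum.

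The idea behind this paper is that much more information lies below the scale of the mean eigenvalue spacing. With independent eigenvalues, about $Na$ pairs lie within $a/N$ of each other. A low-rank perturbation of small norm $a$ couples such a pair with strength about $a/N$, so it turns their eigenvectors through an angle of order one. Each matrix thus supplies about $N|\theta_i|$ informative measurements of the $N$ unknowns. This count is linear in the SNR.

Our main contribution is to prove that, when the noise eigenvalues are drawn independently,

$$\inf_{\hat u}\ \sup_u\ \mathbb E\big[1-\langle\hat u,u\rangle^2\big]\ \asymp\ \min\big(1,\|\theta\|_1^{-2}\big),$$

and that an efficient algorithm, GapFuse, attains this rate. As an example, take semicircular spectra and $\theta_i=q^{-3/4}$ with $q$ large. Every sample and every linear combination is then below the phase transition of [2], yet GapFuse has squared error $O(q^{-1/2})$.

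Several ingredients are classical. The two-level effect is the avoided crossing of von Neumann and Wigner [11]. The eigenvalue correlations that a rank-one perturbation creates in an independent spectrum were computed in [12]. In fixed dimension, singular densities are known to permit location estimates faster than $q^{-1/2}$ [13], and our noise density is singular where eigenvalues collide. We also use Minami's estimate from the theory of random Schrödinger operators [14], [15]. To our knowledge, the dimension-free $\ell^1$ law and the algorithm are new.

Section II gives the model and the lower bound. Section III develops GapFuse, including a version for unknown SNRs. Section IV compares it with linear fusion, and Section V lists open questions.

## II. Model for noise matrices with independent eigenvalues

Fix $L\ge1$ and let $N\ge3L$. Call a random matrix *admissible* if

$$X=\Omega\,\mathrm{diag}(x_1,\dots,x_N)\,\Omega^T,$$

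where $\Omega,x_1,\dots,x_N$ are independent, $\Omega$ is Haar orthogonal, and $x_j$ has a density $\rho_j$ that vanishes outside $[-1,1]$ and has total variation at most $L$ on $\mathbb R$. The uniform and semicircle laws are examples.

Then $\|X\|\le1$, $\rho_j\le L/2$, and $-X$ is admissible. If $\omega_j^s(y)$ denotes the variation of $\rho_j$ over $[y-s,y+s]$, then

$$\int\omega_j^s(y)\,dy\le2sL.\tag{2}$$

In (1), the $X_i$ are independent and admissible, and their laws may differ. Estimators are unit vectors, and the loss is

$$\ell(\hat u,u)=1-\langle\hat u,u\rangle^2=\|\hat u\hat u^T-uu^T\|^2=\tfrac12\|\hat u\hat u^T-uu^T\|_F^2 .$$

We write $A^\circ$ for the traceless part of a square matrix $A$. Constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $L$.

**Theorem 1.** *For all $N\ge3L$, $q\ge1$ and $\theta\ne0$, the following holds.*

*(a) Let $u$ be uniform on the sphere. Every estimator, even one that knows $\theta$ and the noise densities, satisfies*

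$$\mathbb E\,\ell(\hat u,u)\ge c\min(1,\|\theta\|_1^{-2}),\qquad \mathbb E\langle\hat u,u\rangle^2\le C(\|\theta\|_1+1/N).$$

*(b) GapFuse, given the samples, $\theta$ and $L$, satisfies for every unit vector $u$*

$$\mathbb E\,\ell(\hat u,u)\le C\min(1,\|\theta\|_1^{-2}).$$

In particular, consistent estimation is possible exactly when $\|\theta\|_1\to\infty$. We prove (a) in this section and (b) in the next.

We use two standard facts. First, relative entropy satisfies

$$\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Qe^f.\tag{3}$$

Second, let $g$ be standard Gaussian in $\mathbb R^n$ and $\xi=g/|g|$. Since $\mathbb E[g_k^2\mid\xi]=n\xi_k^2$, every convex $F$ satisfies

$$\mathbb EF(n\xi_1^2,\dots,n\xi_n^2)\le\mathbb EF(g_1^2,\dots,g_n^2).\tag{4}$$

In particular, for symmetric traceless $B$ with $\|B\|\le1/4$,

$$\mathbb E\exp(n\,\xi^TB\xi)\le\det(I-2B)^{-1/2}\le\exp(2\operatorname{tr}B^2).\tag{5}$$

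Let $A$ be deterministic and symmetric, with rank at most two and $\|A\|\le a$. Write $A=U\Lambda U^T$, where $U$ has two orthonormal columns, and put $W=\Omega^TU$. In the eigenbasis of $X$, the matrix $X+A$ becomes

$$Y=\mathrm{diag}(x)+W\Lambda W^T.\tag{6}$$

The rows $w_j^T$ of $W$ are independent of $x$ and satisfy $\sum_j|w_j|^2=2$. Each moment of $N|w_j|^2$ is bounded uniformly in $N$.

The next theorem says that one sample carries at most $CNa$ nats about such a perturbation.

**Theorem 2.** *Let $X$ be admissible and $0<a\le1$. There is an orthogonally invariant law $Q_a$ such that, for every $A$ as above,*

$$D\big(\mathrm{Law}(X+A)\,\|\,Q_a\big)\le CNa.$$

*Proof.* Define $Q_a$ like the law of $X$, with $\rho_j$ replaced by the normalization of $\rho_j+\omega_j^a$. Let $\mathcal V(x)=\prod_{j<l}|x_j-x_l|$. By the Weyl integration formula, the density of $X$ at a matrix with eigenvalues $x$ is a constant depending only on $N$, times

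$$\mathcal V(x)^{-1}\sum_{\pi\in S_N}\prod_j\rho_j(x_{\pi(j)}).$$

The ordered eigenvalues $\lambda$ of $X+A$ are within $a$ of those of $X$. Comparing the sums over $\pi$ term by term and using (2), the relative entropy is at most

$$N\log(1+2aL)+\mathbb E\log\mathcal V(\lambda)-\mathbb E\log\mathcal V(x).$$

It remains to bound the last difference by $CNa$.

*Step 1: comparison with the diagonal of $Y$.* Put $\eta=a/N$, $b_j=w_j^T\Lambda w_j$ and $y_j=x_j+b_j$, so that $\sum|b_j|\le2a$. The kernel

$$\varphi(s)=\log|s+\mathrm i\eta|=\log\eta+\int_0^\infty(1-\cos ps)\,e^{-\eta p}\,\frac{dp}p$$

has nonpositive energy on signed measures of total mass zero. Apply this to $\sum\delta_{\lambda_j}-\sum\delta_{y_j}$ and cancel the diagonal terms. We get

$$\log\mathcal V(\lambda)\le\sum_{j<l}\varphi(\lambda_l-\lambda_j)\le\sum_{j<l}\varphi(y_l-y_j)+\sum_l\Xi_l,\tag{7}$$

where $\Xi_l=\sum_j[\varphi(y_l-\lambda_j)-\varphi(y_l-y_j)]$.

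Let $G_j(z)=\int\rho_j(x)(z-x)^{-1}dx$ be the Cauchy transform. Plancherel's theorem and the bound on the densities give

$$\mathbb E|G_j(x_l+\zeta)|^2\le C\qquad(\operatorname{Im}\zeta>0).\tag{8}$$

Hence, for $j\ne l$, the map $\zeta\mapsto\mathbb E\log|x_l-x_j+\zeta|$ is $C$-Lipschitz on the upper half-plane. By monotone convergence along the imaginary axis, this extends to $\zeta=0$. Conditioning on $W$, we obtain

$$\mathbb E\sum_{j<l}\varphi(y_l-y_j)-\mathbb E\log\mathcal V(x)\le C\,\mathbb E\sum_{j<l}(\eta+|b_j|+|b_l|)\le CNa.$$

*Step 2: $\mathbb E\,\Xi_l\le Ca$.* Put $\zeta=b_l+\mathrm i\eta$, $z=x_l+\zeta$, and

$$\Psi=\Lambda\sum_{j\ne l}\frac{w_jw_j^T}{z-x_j}.$$

Factoring $\det(z-\mathrm{diag}(x))$ out of $\det(z-Y)$ gives

$$\Xi_l=\sum_{j\ne l}\log\frac{|z-x_j|}{|z-y_j|}+\log|R|,\qquad R=\frac\zeta{\mathrm i\eta}\det\Big(I_2-\Psi-\frac{\Lambda w_lw_l^T}\zeta\Big).$$

Given $W$, the sum has mean at most $C\sum|b_j|\le Ca$, by the same Lipschitz bound. Expanding the $2\times2$ determinant gives $R=1+R_1+R_2$, where

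$$R_1=\frac{w_l^T\operatorname{adj}(\Psi)\Lambda w_l-\zeta\operatorname{tr}\Psi}{\mathrm i\eta},\qquad R_2=\frac\zeta{\mathrm i\eta}\det\Psi.$$

Here $R_1$ is linear in $\Psi$, with coefficients depending only on $W$. With $\chi=1+N|w_l|^2$, we have $|R_1|\le3\chi\|\Psi\|$ and $|R_2|\le\chi\|\Psi\|^2$.

Given $W$ and $x_l$, the summands of $\Psi$ are independent, and $\mathbb E|z-x_j|^{-2}\le C/\eta$. Together with (8), this gives

$$\|\mathbb E[\Psi\mid W]\|\le Ca,\qquad\mathbb E[\|\Psi\|_F^2\mid W]\le Ca^2+CaN\sum_j|w_j|^4.$$

Finally, $\log|R|\le\operatorname{Re}R_1+\frac12|R_1|^2+|R_2|$. Averaging over $x$ and then over $W$ gives $\mathbb E\log|R|\le Ca$. Substitution in (7) completes the proof. □

*Proof of Theorem 1(a).* Samples with $\theta_i=0$ may be ignored. We use Assouad's hypercube method. For $\sigma$ uniform in $\{\pm1\}^{N-1}$, let

$$u_\sigma=\big(\sqrt{1-\epsilon^2},\ \epsilon\sigma/\sqrt{N-1}\big),\qquad\epsilon=\min(1/2,\ c_1/\|\theta\|_1),$$

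with $c_1\le1$. A uniform $u$ is an independent Haar rotation of $u_\sigma$. Revealing the rotation can only help, and the noise is invariant, so we may take $u=u_\sigma$.

The matrix $u_\sigma u_\sigma^T-e_1e_1^T$ has rank two and norm $\epsilon$. Apply Theorem 2 to each $\widetilde X_i-\theta_ie_1e_1^T$, with $a=|\theta_i|\epsilon$. The reference laws do not depend on $\sigma$, so for small $c_1$ the mutual information satisfies

$$I(\sigma;\widetilde X)\le CN\epsilon\|\theta\|_1\le(N-1)/4 .$$

By Pinsker's inequality and the independence of the signs,

$$\sum_j\mathbb E\big(\mathbb E[\sigma_j\mid\widetilde X]\big)^2\le2\sum_jI(\sigma_j;\widetilde X)\le2I(\sigma;\widetilde X).$$

Thus every estimate of $\sigma$ has mean squared error at least $(N-1)/2$. The first row and column of $\hat u\hat u^T-uu^T$ then give $\mathbb E\,\ell\ge\epsilon^2(1-\epsilon^2)/2$, which is the first claim.

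For the second claim we may assume $\|\theta\|_1\le1$. Apply (3) to $f=N\langle\hat u,u\rangle^2/4$. As reference law, take $u$ uniform and independent of samples drawn from $\bigotimes_iQ_{|\theta_i|}$. Theorem 2 and (4) give $\mathbb Ef\le CN\|\theta\|_1+\log\sqrt2$. □

Theorem 2 also shows that the eigenvectors of $X+A$ are delocalized, which we need for the algorithm.

**Corollary 1.** *In the setting of Theorem 2, let $v_k$ be the eigenvectors of $X+A$, ordered by eigenvalue. For a fixed unit vector $e$, put $p_k=N\langle e,v_k\rangle^2$. Then*

$$\mathbb E\sum_k\big(p_k-4\log(1/a)\big)_+\le CNa.\tag{9}$$

*If $f_k\in[0,1]$ are functions of the eigenvalues of $X+A$, then*

$$\mathbb E\sum_kf_kp_k\le CNa+2\,\mathbb E\sum_kf_k.\tag{10}$$

*Proof.* Under $Q_a$, the vector $(p_k)$ has the law of $(N\xi_k^2)$ and is independent of the eigenvalues. By (4),

$$\mathbb E_{Q_a}e^{\frac14\sum(p_k-4\log(1/a))_+}\le(1+\sqrt2\,a)^N,\qquad\mathbb E_{Q_a}e^{\frac14\sum f_kp_k-\frac12\sum f_k}\le1.$$

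Now use (3) and Theorem 2. □

## III. GapFuse: A rate-optimal fusion algorithm

*The Gap Filter:*

Let $Z$ be symmetric with simple spectrum, as all our samples are almost surely. Fix $\eta>0$. If the window $[E-\eta,E+\eta]$ contains exactly two eigenvalues $\lambda_-<\lambda_+$, with unit eigenvectors $v_\pm$, put $M_E=v_+v_+^T-v_-v_-^T$. Otherwise put $M_E=0$. Define

$$\Phi_\eta(Z)=\frac1{2\eta}\int M_E\,dE.$$

This matrix is traceless and diagonal in the eigenbasis of $Z$, and $\|\Phi_\eta(Z)\|\le1$.

> **Algorithm 1:** For computing $\Phi_\eta(Z)$
>
> **Require:** $\eta$ and the eigenpairs $(\lambda_k,v_k)$ of $Z$ in increasing order. Set $\lambda_0=-\infty$, $\lambda_{N+1}=\infty$.
>
> For $k=1,\dots,N-1$, compute
> $$f_k=\tfrac1{2\eta}\big[\min(\lambda_k+\eta,\lambda_{k+2}-\eta)-\max(\lambda_{k+1}-\eta,\lambda_{k-1}+\eta)\big]_+ .$$
> **return** $\sum_kf_k(v_{k+1}v_{k+1}^T-v_kv_k^T)$.

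In $X+A$, the signal has size $a$ and the noise has variance of order one. The next theorem shows that the filter keeps the signal and reduces the variance to order $a$.

**Theorem 3.** *For each $K\ge3$ there is $a_0=a_0(K,L)>0$ with the following property. Let $X$ be admissible and $0<a\le a_0$. Let $A$ be deterministic and symmetric, with rank at most two and $\|A\|\le a$. Then $M=\Phi_{Ka/N}(X+A)$ satisfies*

$$\|\mathbb EM-\kappa(\log K)A^\circ\|\le Ca,\qquad\|\mathbb EM^2\|\le CKa,\tag{11}$$

*where $C$ does not depend on $K$, and*

$$\kappa=\frac4{(N-1)(N+2)}\sum_{j\ne k}\int\rho_j\rho_k\ \in[1,2L].$$

*Proof.* The bounds on $\kappa$ follow from $\rho_j\le L/2$, $\int(\sum\rho_j)^2\ge N^2/2$ and $N\ge3L$.

Put $\eta=Ka/N$ and $\delta=a^{1/4}$. Choose $a_0$ so that $\delta$ is smaller than a suitable absolute constant and $K\delta\log(1/a)\le1$. Then $\eta\le\delta^3/N$, and only $E\in[-2,2]$ contributes to $M$. In Steps 1–3 we work in the basis (6), in which the compression $U^TMU$ is $W^T\Phi_\eta(Y)W$.

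*Step 1: decomposition into pairs.* Let $\Pi_E$ be the spectral projector of $Y$ on the window. For $S=\{j,k\}$, let $d_{S,E}\in[0,1]$ be its principal $2\times2$ minor on $S$. If $\Pi_E$ has rank two, then $\sum_Sd_{S,E}=1$ by the Cauchy–Binet formula. Therefore

$$\Phi_\eta(Y)=\sum_S\frac1{2\eta}\int_{-2}^2d_{S,E}\,M_E\,dE.\tag{12}$$

Minami's lemma ([14]; see [15, Lemma 1]) states that, for a $2\times2$ matrix $B$ with $\operatorname{Im}B\succ0$,

$$\iint\det\operatorname{Im}\big(\mathrm{diag}(x_j,x_k)-B\big)^{-1}dx_j\,dx_k\le\pi^2.$$

By the Schur complement formula, the $S$-block of $(Y-E-\mathrm i\eta)^{-1}$ is an inverse of this form, with $B$ independent of $x_j,x_k$. Also $\Pi_E\preceq2\eta\operatorname{Im}(Y-E-\mathrm i\eta)^{-1}$. Hence

$$\mathbb E[d_{S,E}\mid W,x_{S^c}]\le C\eta^2.\tag{13}$$

By (12) and (13), $\mathbb E\operatorname{tr}|M|\le CN^2\eta=CNKa$. Apply (10) with $f_k$ the absolute eigenvalues of $M$. This gives $\mathbb E\,e^TM^2e\le CKa$ for every unit $e$, which is the second bound in (11).

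*Step 2: removal of bad windows.* Let $Y^S$ be $Y$ with the rows and columns in $S$ deleted, and let $(\zeta_l,\phi_l)$ be its eigenpairs. Let $W_S$ and $W_{S^c}$ be the corresponding row blocks of $W$. Put $h_l=W_{S^c}^T\phi_l$, so that $\sum|h_l|^2\le2$, and

$$\Gamma(\lambda)=W_{S^c}^T(\lambda-Y^S)^{-1}W_{S^c}=\sum_l\frac{h_lh_l^T}{\lambda-\zeta_l},\qquad\tau=N(|w_j|^2+|w_k|^2).$$

Call $(S,E)$ *good* if

$$\tau\le\frac1\delta,\qquad\min_l|E-\zeta_l|\ge\frac\delta N,\qquad\sum_l\frac{|h_l|^2}{(E-\zeta_l)^2}\le\frac N{\delta^2},\qquad\|\Gamma(E)\|\le\frac1\delta,$$

and *bad* otherwise. These conditions do not involve $x_j$ or $x_k$.

The second condition fails on a set of $E$ of measure at most $2\delta$. Outside that set, the sum in the third has integral at most $4N/\delta$, so the third fails on a further set of measure at most $4\delta$. For the fourth we use Boole's identity [16]: for $c_l\ge0$ and $t>0$,

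$$\Big|\Big\{E:\Big|\sum_l\frac{c_l}{E-\zeta_l}\Big|>t\Big\}\Big|=\frac2t\sum_lc_l.$$

Applying it to the quadratic form of $\Gamma$ at $(1,0)$, $(0,1)$ and $(1,1)$ shows that the fourth condition fails on measure $O(\delta)$. Since $1_{\tau>1/\delta}\le\delta\tau$, we conclude that

$$|\{E\in[-2,2]:(S,E)\text{ is bad}\}|\le C\delta(1+\tau).\tag{14}$$

The bad pairs contribute to (12) a matrix $\sum_mc_mv_mv_m^T$, where the $v_m$ are the eigenvectors of $Y$ and $|c_m|\le1$. By (13) and (14), $\mathbb E\sum|c_m|\le CNKa\delta$. Apply (9) to each column of $U$. The expected norm of the bad contribution to $U^TMU$ is at most

$$\mathbb E\sum_m|c_m|\,|W^Tv_m|^2\le CKa\delta\log(1/a)+Ca\le Ca.\tag{15}$$

*Step 3: good windows are two-level systems.* Fix $W$, $x_{S^c}$ and a good $(S,E)$. For $\lambda$ in the window, $|\lambda-\zeta_l|\ge|E-\zeta_l|/2$. It follows that

$$\sum_l\frac{|h_l|^2}{(\lambda-\zeta_l)^2}\le\frac{4N}{\delta^2},\qquad\|\Gamma(\lambda)\|\le\frac2\delta.$$

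Write the $S$-block of $Y$ as

$$H=(E+s)I_2+\begin{pmatrix}t&b\\b&-t\end{pmatrix},\qquad b=w_j^T\Lambda w_k,\quad r=\sqrt{t^2+b^2}.$$

Then $\|H-E\|=|s|+r$ and $dx_j\,dx_k=2\,ds\,dt$. The Schur complement of $Y^S-\lambda$ in $Y-\lambda$ is $H+\Sigma(\lambda)-\lambda$, where

$$\Sigma(\lambda)=W_S\Lambda\Gamma(\lambda)\Lambda W_S^T,\qquad\|\Sigma(\lambda)\|\le\frac{2a^2}{N\delta^2}\le\delta^2\eta.$$

Inertia is additive under Schur complements, and the inertia of $Y^S-\lambda$ is constant on the window. So $Y$ has exactly two eigenvalues there if and only if

$$H+\Sigma(E+\eta)\preceq E+\eta\quad\text{and}\quad H+\Sigma(E-\eta)\succeq E-\eta.$$

This holds if $|s|+r\le(1-\delta)\eta$, and fails if $|s|+r>(1+\delta)\eta$.

A unit eigenvector $v$ with eigenvalue $\lambda$ in the window satisfies $v_{S^c}=(\lambda-Y^S)^{-1}W_{S^c}\Lambda W_S^Tv_S$. Consequently

$$|v_{S^c}|^2\le4\delta^5,\qquad|(H-\lambda)v_S|\le\delta^2\eta,\qquad W^Tv=(I+\Gamma(\lambda)\Lambda)W_S^Tv_S,\tag{16}$$

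with $\|\Gamma(\lambda)\Lambda\|\le2\delta^3$. In particular $\|W^TM_EW\|\le C\tau/N$ for all $x_j,x_k$.

Suppose now that $|s|+r\le(1-\delta)\eta$ and $|t|\ge\delta\eta$. The eigenvalues of $H$ are at least $2\delta\eta$ apart. By (16), $(v_\pm)_S$ is within $O(\delta)$ of a unit eigenvector of $H$ for the eigenvalue nearest to $\lambda_\pm$. The two restrictions are nearly orthogonal, so $v_+$ corresponds to the upper eigenvalue of $H$ and $v_-$ to the lower. Hence $d_{S,E}=1+O(\delta)$, and

$$d_{S,E}\,W^TM_EW=\frac tr(w_jw_j^T-w_kw_k^T)+\frac br(w_jw_k^T+w_kw_j^T)+O\Big(\frac{\delta\tau}N\Big).\tag{17}$$

The remaining points with $|s|+r\le(1+\delta)\eta$ have area $O(\delta\eta^2)$. Throughout this region $|x_j-E|$ and $|x_k-E|$ are at most $2\eta+a\le\delta$. We may therefore replace $\rho_j(x_j)\rho_k(x_k)$ by $\rho_j(E)\rho_k(E)$, with error $O(\omega_j^\delta(E)+\omega_k^\delta(E))$. The first term of (17) is odd in $t$ and integrates to zero. Thus

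$$\frac1{2\eta}\mathbb E[d_{S,E}W^TM_EW\mid W,x_{S^c}]=\rho_j(E)\rho_k(E)\,J\,(w_jw_k^T+w_kw_j^T)+O\Big(\frac{\tau\eta}N\big(\delta+\omega_j^\delta(E)+\omega_k^\delta(E)\big)\Big),\tag{18}$$

where

$$J=\frac1\eta\iint_{|s|+r\le\eta}\frac br\,ds\,dt=4b\Big(\operatorname{arccosh}\frac\eta{|b|}-\sqrt{1-\frac{b^2}{\eta^2}}\Big)$$

for $0<|b|<\eta$, and $J=0$ otherwise. For $b\neq0$ this is $4b(\log_+(\eta/|b|)+O(1))$. Put $y=N|b|/a\le\tau$. Since $|\log_+(K/y)-\log K|\le|\log y|$ and $y|\log y|\le1+y^2$, we obtain in all cases

$$J=4b\log K+O\big(a(1+\tau^2)/N\big).$$

*Step 4: summation.* Integrate (18) over the good $E$, using (2). Then extend the integral of the main term to all $E$, using (14). As $K\delta\le1$, the result is

$$4\log K\Big(\int\rho_j\rho_k\Big)\,b\,(w_jw_k^T+w_kw_j^T)+O\big(a(1+\tau^3)/N^2\big).\tag{19}$$

If $o_j$ are the columns of $\Omega$, then $b\,w_jw_k^T=U^To_jo_j^TAo_ko_k^TU$. We have

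$$\sum_{j,k}o_jo_j^TAo_ko_k^T=A,\qquad\mathbb E\,o_jo_j^TAo_jo_j^T=\frac{2A+(\operatorname{tr}A)I}{N(N+2)}.$$

By exchangeability, each term with $j\ne k$ has mean $A^\circ/((N-1)(N+2))$. Summing (19) over $S$ and adding (15) gives

$$\|U^T(\mathbb EM-\kappa(\log K)A^\circ)U\|\le Ca.$$

The matrix in parentheses commutes with every orthogonal map that fixes the columns of $U$. It is therefore block diagonal, and scalar on their orthogonal complement. It is also traceless, so its norm is at most twice that of its $2\times2$ block. □

*Fusing the Filtered Matrices:*

To add the filtered matrices, we need a concentration bound without a factor $\log N$.

**Lemma 1.** *Let $M_i$ be independent symmetric random matrices with $\|M_i\|\le1$ and $\sum\|\mathbb EM_i^2\|\le v$. Suppose their laws are invariant under conjugation by the orthogonal maps that fix a given plane pointwise. Then $Z=\|\sum(M_i-\mathbb EM_i)\|$ satisfies*

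$$\mathbb EZ\le C(1+\sqrt v),\qquad\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{cx^2}{1+v+x}\Big)\quad(x>0).$$

*Proof.* For a fixed unit vector $e$, $\mathbb E|\sum(M_i-\mathbb EM_i)e|^2\le v$. So the blocks that involve the plane contribute $O(\sqrt v)$ to $\mathbb EZ$.

On the complement, of dimension $n=N-2$, write the compression of $M_i$ as $t_iI+B_i$ with $B_i$ traceless. Then $\operatorname{Var}\sum t_i\le v$. The $B_i$ are orthogonally invariant and have mean zero, with $\|B_i\|\le2$ and $\sum\mathbb E\operatorname{tr}B_i^2\le nv$. Condition on their spectra, and apply (5) at each point of a $1/4$-net of the sphere of size at most $9^n$. For $0<s\le1/8$, this gives

$$\mathbb E\Big\|\sum B_i\Big\|\le\frac2{sn}\Big(\log(2\cdot9^n)+2s^2\sum\mathbb E\operatorname{tr}B_i^2\Big).$$

Taking $s=1/(8+8\sqrt v)$ proves the first claim.

For the second we use [17, Theorem 1.1(c)]. It states that a countable supremum $Z'$ of sums of independent centered variables in $[-1,1]$, each sum having variance at most $V$, satisfies

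$$\mathbb P(Z'\ge\mathbb EZ'+x)\le\exp\big(-x^2/(4\mathbb EZ'+2V+3x)\big).$$

Apply this to the variables $\pm\frac12e^T(M_i-\mathbb EM_i)e$, with $e$ in a countable dense set of unit vectors. □

GapFuse subtracts its current estimate from fresh samples and filters the residuals. As the error shrinks, so do the windows, and hence so does the variance in (11). Put $\beta=1/(2L)$ and $\nu=1-\beta/2$. The constants $K,C_1,C_2$ depend only on $L$ and are chosen in the proof below, and $a_0=a_0(K,L)$.

> **Algorithm 2:** GapFuse for estimating the signal eigenvector
>
> **Require:** the samples $\widetilde X_i$ and nominal SNRs $\vartheta\ne0$.
>
> 1. Discard samples with $\vartheta_i=0$, and change signs of samples so that all $\vartheta_i>0$. Put $\Theta=\sum\vartheta_i$. Set aside a sample $\widetilde X_*$ with the largest nominal SNR $\vartheta_*$.
> 2. Put $\epsilon_0=1$ and $\epsilon_t=\nu^{t-1}\min(\beta/4,\,2/\vartheta_*)$ for $t\ge1$. Let $T\ge0$ be the largest integer with $\epsilon_{T+1}\ge C_2/\Theta$. If there is none, **return** the top eigenvector of $\widetilde X_*$.
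> 3. Fill disjoint batches $\mathcal B_0,\dots,\mathcal B_T$ greedily from the other samples, so that $s_t:=\sum_{i\in\mathcal B_t}\vartheta_i\ge C_1(T+1-t)/\epsilon_t$.
> 4. Put $P_0=0$. **For** $t=0,\dots,T$:
>    - For $i\in\mathcal B_t$, put $Z_i=\widetilde X_i-\vartheta_iP_t$ and $a_i=2\vartheta_i\epsilon_t$.
>    - Put $F_i=\Phi_{Ka_i/N}(Z_i)/\log K$ if $a_i\le a_0$, and $F_i=Z_i^\circ$ otherwise.
>    - Let $P_{t+1}$ project on a top eigenvector of $P_t+(\beta/s_t)\sum_{i\in\mathcal B_t}F_i$.
>    - If $t=0$ and $\vartheta_*\ge8/\beta$, let $P_1$ project on the top eigenvector of $\widetilde X_*$ instead.
>    - If $t\ge1$ and $\|P_{t+1}-P_t\|>2\epsilon_t$, reset $P_{t+1}=P_t$.
> 5. **return** a unit vector in the range of $P_{T+1}$.

Each sample and each nonempty batch needs at most one eigendecomposition, so there are at most $2q$. Theorem 1(b) is the case $\vartheta=\theta$ of the following result.

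**Theorem 4.** *Suppose that $|\theta_i-\vartheta_i|\le|\vartheta_i|/\|\vartheta\|_1$ whenever $\vartheta_i\ne0$. Then Algorithm 2 is well defined, and $\mathbb E\,\ell(\hat u,u)\le C\|\vartheta\|_1^{-2}$ for every unit vector $u$.*

*Proof.* If $\|R\|<1$ and $P$ projects on a top eigenvector of $uu^T+R$, then

$$\|P-uu^T\|\le\|R\|/(1-\|R\|).\tag{20}$$

Indeed, the top eigenvalue is at least $1-\|R\|$, and (20) follows by projecting the eigenvector equation on $u^\perp$.

If $\vartheta_*\ge8/\beta$, then by (20) the top eigenprojector of $\widetilde X_*$ has error at most $1/(\vartheta_*-2)\le\epsilon_1$. Otherwise $\epsilon_1=\beta/4$. In both cases its error is at most $C\epsilon_1$, which settles the early return in Step 2.

*The batches exist.* We have $\vartheta_*\le2/\epsilon_1$ and $\epsilon_{T+1}/\epsilon_t\le\nu^{T+1-t}$. Each batch overshoots its target by at most $\vartheta_*$. For $C_1\geq1$, the total nominal SNR required is therefore at most

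$$(T+2)\vartheta_*+\sum_{t=0}^T\frac{C_1(T+1-t)}{\epsilon_t}\le\frac{CC_1}{\epsilon_{T+1}}\le\frac{CC_1}{C_2}\Theta.$$

This is at most $\Theta$ if $C_2\ge CC_1$.

*One stage.* Condition on the earlier stages, and suppose that $\Delta=uu^T-P_t$ has norm at most $\epsilon_t$. Then $Z_i=X_i+A_i$, where

$$A_i=\vartheta_i\Delta+(\theta_i-\vartheta_i)uu^T,\qquad|\theta_i-\vartheta_i|\le\vartheta_i\epsilon_t/C_2.$$

The $A_i$ have ranges in a common plane, and $\|A_i\|\le a_i$. Theorem 3 gives $\mathbb EF_i$ for the filtered samples, while $\mathbb EF_i=A_i^\circ$ for the others. Up to a multiple of the identity,

$$\frac1{s_t}\sum_{i\in\mathcal B_t}F_i=\bar\kappa\Delta+R,\qquad\|R\|\le\Big(\frac C{\log K}+\frac{2L}{C_2}\Big)\epsilon_t+\frac Z{s_t},$$

where $\bar\kappa\in[1,2L]$ and $Z=\|\sum(F_i-\mathbb EF_i)\|$. Fix $K$, and require $C_2$ to be large, so that the term in parentheses is at most $\beta/16$.

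Apply Lemma 1 to $F_i/2$ for the filtered samples and to $X_i^\circ/2$ for the others. The second moments are at most $CKa_i$ in the first case and $1\le a_i/a_0$ in the second. Since $K$ is now fixed, we may take $v=Cs_t\epsilon_t$. For $C_1$ large, this gives

$$\mathbb P(Z>\beta s_t\epsilon_t/16)\le e^{-cs_t\epsilon_t}\le\nu^{3(T+1-t)}.\tag{21}$$

Fix such a $C_1$, and then $C_2$. Outside the event in (21), $\|R\|\le\beta\epsilon_t/8$.

If $t=0$ and $\vartheta_*<8/\beta$, then $\Delta=uu^T$, and (20) gives $\|P_1-uu^T\|\le\beta/4=\epsilon_1$. If $t\ge1$, the matrix to be diagonalized is, up to a multiple of the identity,

$$uu^T-(1-\beta\bar\kappa)\Delta+\beta R.$$

It is within $(1-3\beta/4)\epsilon_t$ of $uu^T$. As $\epsilon_t\le\beta/4$, (20) gives

$$\|P_{t+1}-uu^T\|\le\frac{1-3\beta/4}{1-\beta/4}\,\epsilon_t\le\epsilon_{t+1},$$

and no reset occurs.

*The risk.* Say that stage $t$ fails if $\|P_{t+1}-uu^T\|>\epsilon_{t+1}$. If the first failure is at $t\ge1$, the reset rule bounds the final error by

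$$\epsilon_t+2\sum_{t'\ge t}\epsilon_{t'}\le C\nu^{-(T+1-t)}\epsilon_{T+1}.$$

The right-hand side also bounds the error after a failure at $t=0$, which is possible only if $\epsilon_1=\beta/4$. By (21) and the maximality of $T$,

$$\mathbb E\,\ell\le\epsilon_{T+1}^2\Big(1+C\sum_{k\ge1}\nu^{3k}\nu^{-2k}\Big)\le C\Theta^{-2}.\qquad\square$$

*Unknown SNRs:*

OptFuse estimates $\theta_i$ from an outlier, so it needs every sample to be above its own phase transition. In the same asymptotic regime, the optimal rate can be attained without that requirement.

**Corollary 2.** *There is an estimator that uses only the samples and $L$, and that satisfies, for every fixed $q$ and $\theta\ne0$,*

$$\limsup_{N\to\infty}\mathbb E\,\ell(\hat u,u)\le C\min(1,\|\theta\|_1^{-2}).$$

*It calls Algorithm 2 at most $(C\log N)^{2q}$ times.*

*Proof.* Let $\mathcal G$ consist of the multiples of $1/\log N$ in $[-\log N,\log N]$. Let $\mathcal L_i$ list the outputs of Algorithm 2 for all nonzero $\vartheta\in\mathcal G^q$ with $\vartheta_i=0$. Give $v\in\mathcal L_i$ the score $|v^T\widetilde X_i^\circ v|$.

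Let $i_0$ maximize $\|\widetilde X_i\|$. Return the vector of highest score in the lists with $i\ne i_0$, provided that this score is at least $N^{-1/4}$. Otherwise return the eigenvector of $\widetilde X_{i_0}$ whose eigenvalue has the largest modulus.

We may assume $\|\theta\|_1\ge4$. The list $\mathcal L_i$ is independent of $X_i$, and $\mathbb E(v^TX_i^\circ v)^2\le2/N$ for a fixed unit $v$. By Chebyshev's inequality, with probability tending to one, all scores are within $N^{-1/3}$ of their targets $|\theta_i|\langle v,u\rangle^2$. We work on this event. If $\theta_i=0$ for all $i\ne i_0$, the second rule is used, and (20) gives the claim.

Otherwise, let $i_1\ne i_0$ maximize $|\theta_i|$, with ties broken in a fixed order. This index can take at most two values. Since $|\theta_{i_1}|\le|\theta_{i_0}|+2$, the samples other than $i_1$ have total absolute SNR at least $\|\theta\|_1/4$. For large $N$, rounding their SNRs to $\mathcal G$ meets the hypothesis of Theorem 4. So the least loss $\ell_*$ in $\mathcal L_{i_1}$ has expectation at most $C\|\theta\|_1^{-2}$.

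Comparing scores shows that the vector of highest score has loss at most $\ell_*+o(1)$. If its score is below $N^{-1/4}$, then $\ell_*\ge1-o(1)$, and every output has loss at most $\ell_*+o(1)$. □

## IV. Comparison with linear fusion

We first show that no choice of linear weights achieves the rate of Theorem 1, even if the weights depend on the data and on $u$.

**Theorem 5.** *Fix $q$ and $\theta\ne0$. With probability tending to one as $N\to\infty$, every unit eigenvector $v$ of every matrix $\sum\alpha_i\widetilde X_i$ with $\alpha\ne0$ satisfies*

$$\ell(v,u)\ge c\min(1,\|\theta\|_2^{-2}).$$

*The top eigenvector for $\alpha=\theta$ attains this order.*

*Proof.* Normalize $\|\alpha\|_2=1$ and put $X_\alpha=\sum\alpha_iX_i^\circ$. For a fixed unit $e$, (5) gives $\mathbb E\exp(\pm Ne^TX_\alpha e/8)\le e^{N/32}$. Taking nets in $e$ and $\alpha$ shows that $\sup_\alpha\|X_\alpha\|\le C$ with probability tending to one. With (20), this proves the last claim.

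The vectors $(I-uu^T)X_i^\circ u$ are independent, bounded and isotropic in $u^\perp$, so their inner products tend to zero in probability. The squared norm of the $i$th vector is the empirical variance of the eigenvalues of $X_i$, up to $o_P(1)$. That variance is at least $1/(3L^2)-o_P(1)$, because $\rho_j\le L/2$. Hence, with probability tending to one, $|(I-uu^T)X_\alpha u|\ge c$ for all $\alpha$.

Now $v$ is an eigenvector of $B=X_\alpha+\langle\alpha,\theta\rangle uu^T$, with some eigenvalue $\lambda$. Choose its sign so that $\langle v,u\rangle\ge0$. Then

$$c\le|(B-\lambda)u|=|(B-\lambda)(u-v)|\le C(1+\|\theta\|_2)\sqrt{\ell(v,u)}.\qquad\square$$

The same barrier holds for any method that ignores the fine structure of the spectrum. Call a sequence of estimators *stable* if perturbing the samples by $o_P(1)$ in operator norm changes the loss by $o_P(1)$. An example is the eigenvector of a simple eigenvalue, separated by a fixed gap, of a fixed symmetric polynomial in the samples.

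**Corollary 3.** *Fix $q$ and $\theta\ne0$. Let $u$ be uniform and let all noise eigenvalues have the semicircle law on $[-1,1]$. Every stable sequence of estimators satisfies*

$$\liminf_{N\to\infty}\mathbb E\,\ell(\hat u,u)\ge c\min(1,\|\theta\|_2^{-2}).$$

*Proof.* Let $X'$ be a GOE matrix with density proportional to $e^{-N\operatorname{tr}X'^2}$. The ordered eigenvalues of $X'$ and of $X_i$ both approach the semicircle quantiles uniformly, in probability. Using the same eigenvectors, we can couple the $X_i$ to independent copies $X_i'$ so that $\|X_i-X_i'\|=o_P(1)$.

By stability it suffices to treat GOE noise. There, a shift by $A$ has relative entropy $N\operatorname{tr}A^2$. The proof of Theorem 1(a) applies with $I(\sigma;\widetilde X)\le2N\epsilon^2\|\theta\|_2^2$ and $\epsilon=\min(1/2,c_1/\|\theta\|_2)$. □

Thus the gain is absent for GOE noise, whose eigenvalues repel. On the other hand, it is present arbitrarily close to any bounded invariant noise.

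**Corollary 4.** *Take any independent orthogonally invariant noise matrices of norm at most $1/2$. Add to their eigenvalues independent variables uniform on $[-\sigma,\sigma]$, where $0<\sigma\le1/2$. Then Theorem 1 holds for the resulting noise, with $L=1/\sigma$.*

*Proof.* Given the original eigenvalues, the noise is admissible. The lower bound allows the densities to be known, and GapFuse does not use them. □

## V. Conclusion

For noise with Haar eigenvectors and independent eigenvalues, we have determined the minimax error of rank-one fusion up to constants, for all SNRs and any number of samples. The SNRs add in $\ell^1$, whereas linear fusion adds them in $\ell^2$. GapFuse obtains the difference from close pairs of eigenvalues inside the noise spectrum.

Our constants are not optimized, and we make no claim about performance for small $q$. The sharp constant is open, as is adaptation to unknown SNRs at a cost polynomial in $q$. Partial level repulsion is also open. If small normalized gaps $s$ have density of order $s^\gamma$ with $0<\gamma<1$, the count of close pairs suggests that $\|\theta\|_1$ is replaced by $\|\theta\|_{1+\gamma}$. We have not proved this.
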